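# Comparing centrality measures for graphons: The limits of disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree, eigenvector, Katz and PageRank centrality can rank the nodes of an undirected network differently, even when they are computed on a graphon and sampling noise plays no role. We ask how far this disagreement can go. We prove that any two of these measures, with any parameter values, have strictly positive covariance on every connected non-regular graphon with degrees bounded away from zero, and hence on every connected non-regular graph. We then determine which pairs of rankings occur on block models. For four of the six pairs of measures, the only constraint concerns the top and bottom blocks. For the other two, with the Katz parameter large enough, only exact reversal is excluded. Any three measures that include degree agree on some pair of nodes, whereas eigenvector, Katz and PageRank centrality may have no such pair. Finally, outside an arbitrarily small set of nodes, any finite collection of centralities can be prescribed simultaneously up to increasing affine maps.

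## 1 Introduction

Identifying the important nodes of a network requires the choice of a centrality measure, and it is natural to ask how much the conclusions depend on this choice. The question has mostly been studied empirically. Positive correlations are commonly observed [2], and on threshold graphs the standard measures all induce the same ranking [3]. On the other hand, a recent comparison found eigenvector centrality and PageRank to behave almost independently on undirected data [4].

Few relations are known to hold on all undirected networks. Katz centrality and PageRank reduce to degree or eigenvector centrality at certain ends of their parameter ranges [5]. Further relations come from the friendship paradox, which holds for a node attribute exactly when that attribute has nonnegative covariance with degree [6]. This covariance inequality was proved for eigenvector centrality by Higham [7] and for Katz centrality in [8]. The closest work to ours is that of Hazra and Verbitskiy [9]. They show, for all four measures, that a random neighbor of a random node is on average at least as central as the node itself.

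In the opposite direction, directed networks can be designed to have a prescribed eigenvector centrality [10], or PageRank orderings that change arbitrarily with the damping factor [11]. Rank inversions between degree and betweenness are studied in [12]. To our knowledge, it has not been asked which rankings the four measures above can produce together on one undirected network.

### 1.1 Motivation

Avella-Medina, Parise, Schaub and Segarra [1] extended the four measures to graphons. In two of their three worked examples the rankings coincide. The remaining example is a block model in which degree ties the second and third blocks. Eigenvector centrality prefers the third block ($0.99$ against $0.72$), and so does Katz centrality. PageRank prefers the second ($0.82$ against $0.78$).

These values are computed from the model, so the conflict cannot be attributed to noise. At the same time, all four measures agree on the most central blocks. We want to know which parts of such an agreement are forced by the symmetry of the network. Graphons suit this question because the relative sizes of groups of nodes can be varied freely.

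### 1.2 Contributions and article structure

1) We prove that any two centralities have positive covariance (Theorem 1). The main new cases compare PageRank with eigenvector centrality, with Katz centrality, and with PageRank at another damping factor. For these measures on undirected networks, the inequalities of [7]–[9] are special or limiting cases.

2) We characterize the pairs of rankings realized by block models (Theorem 2). The characterization holds at all parameter values for five of the six pairs of measures. For Katz centrality against PageRank it holds in an explicit range.

3) We determine which subsets of the four measures must agree on at least one pair of nodes (Theorem 3).

4) We show that no constraint on the rankings survives the exclusion of a small set of nodes (Theorem 4).

Section 2 collects definitions. Section 3 proves the two basic constraints, and Section 4 studies the realizable rankings. Section 5 contains Theorem 4, and Section 6 lists open questions. Two auxiliary lemmas are proved in Appendix A.

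*Notation:* Integrals are over $[0,1]$ unless indicated, and $|\mathcal S|$ is Lebesgue measure. Suprema and infima of functions are essential ones. We write $\langle f,g\rangle=\int fg$ and
$$\operatorname{Cov}(f,g)=\int fg-\int f\int g=\frac12\iint (f(x)-f(y))(g(x)-g(y))\,dx\,dy. \tag{1}$$

## 2 Preliminaries

### 2.1 Graphons and centrality measures

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its operator $(\mathbb Wf)(x)=\int W(x,y)f(y)\,dy$ is compact and self-adjoint on $L^2([0,1])$. Its degree function is $d=\mathbb W1$.

**Assumption 1.** *The graphon is connected, meaning that $\int_{\mathcal S\times\mathcal S^c}W>0$ whenever $0<|\mathcal S|<1$. Moreover, $\eta:=\inf d>0$ and $d$ is not constant.*

The last condition only excludes the case in which all centralities are constant. Every connected non-regular finite graph satisfies Assumption 1 when viewed as a step function. By Jentzsch's theorem [13, Theorem V.6.6], the norm $\lambda$ of $\mathbb W$ is a simple eigenvalue with an almost everywhere positive eigenfunction.

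**Definition 1 (Centralities [1]).** *Besides the degree $d$, we consider the following functions.*

1) *Eigenvector centrality is the positive solution $e$ of $\mathbb We=\lambda e$ with $\|e\|=1$.*

2) *Katz centrality with parameter $a\in(0,1)$ is the solution of $k=1+\alpha\mathbb Wk$, where $\alpha=a/\lambda$.*

3) *PageRank with parameter $\beta\in(0,1)$ is the solution of $p=1-\beta+\beta\,\mathbb W(p/d)$.*

A *centrality* is any of these functions. Different parameter values count as different centralities.

### 2.2 The Laplacian

Let $\mathbb D$ be multiplication by $d$ and let $\mathbb L=\mathbb D-\mathbb W$. The symmetry of $W$ gives
$$\langle f,\mathbb Lg\rangle=\frac12\iint W(x,y)(f(x)-f(y))(g(x)-g(y))\,dx\,dy. \tag{2}$$
Throughout, we set $h=p/d$ and $\gamma=\beta/(1-\beta)$. Since $\mathbb Wh=p-\mathbb Lh$, the PageRank equation reads
$$p-1=-\gamma\,\mathbb Lh. \tag{3}$$
Hence $\int p=1$ and $\operatorname{Cov}(f,p)=\langle f,p-1\rangle$. By (2) and (3), every function $\psi$ that is bounded and nondecreasing on the range of $h$ satisfies
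$$\langle\psi(h),p-1\rangle\le0. \tag{4}$$

**Lemma 1.** *Under Assumption 1 the following hold.*

1) *If $f\in L^2$ is positive almost everywhere, then $\inf\mathbb Wf>0$.*

2) *The functions $d,e,k,p,h$ are bounded and bounded away from zero.*

3) *The set of pairs with $W(x,y)>0$ and $h(x)\ne h(y)$ has positive measure, and $p$ is not identically $1$.*

The proof is in Appendix A. We also need a two-dimensional version of the symmetrization behind (4).

**Lemma 2.** *Let $\mathbf V:(0,\infty)^2\to\mathbb R^2$ be continuously differentiable, with Jacobian $\mathbf J$ satisfying $\boldsymbol\xi^T\mathbf J\boldsymbol\xi\le0$ everywhere for all $\boldsymbol\xi$. Let $\mathbf f=(f_1,f_2)$ take values in a compact subset of $(0,\infty)^2$. Then*
$$\langle V_1(\mathbf f),\mathbb Lf_1\rangle+\langle V_2(\mathbf f),\mathbb Lf_2\rangle\le0 .$$
*Under Assumption 1, the inequality is strict if $f_2=h$ and $\boldsymbol\xi^T\mathbf J\boldsymbol\xi<0$ whenever $\xi_2\neq0$.*

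*Proof.* Put $\boldsymbol\xi=\mathbf f(x)-\mathbf f(y)$. By (2), the left side equals
$$\frac12\iint W(x,y)\,\boldsymbol\xi^T\big[\mathbf V(\mathbf f(x))-\mathbf V(\mathbf f(y))\big]\,dx\,dy.$$
The factor multiplying $W$ is the average of $\boldsymbol\xi^T\mathbf J\boldsymbol\xi$ along the segment from $\mathbf f(y)$ to $\mathbf f(x)$. This proves the inequality, and Lemma 1 gives strictness. ∎

## 3 Constraints that hold on every graphon

### 3.1 Positive covariance

**Theorem 1 (Positive covariance).** *Under Assumption 1, any two centralities $c,c'$ satisfy $\operatorname{Cov}(c,c')>0$.*

Degree, eigenvector and Katz centrality are obtained by applying functions of $\mathbb W$ to the constant $1$, so they can be compared spectrally. PageRank is built from $\mathbb W\mathbb D^{-1}$, which in general is not self-adjoint and does not commute with $\mathbb W$. We handle it by constructing suitable fields for Lemma 2.

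*Proof.* We distinguish four cases.

*For two centralities other than PageRank:* We follow the argument of [8, Theorem 3.1]. Let $(\lambda_i,\varphi_i)$ be an orthonormal eigenbasis of $\mathbb W$, and consider the probability measure $\nu=\sum_i\langle1,\varphi_i\rangle^2\delta_{\lambda_i}$. Each of $d,k,e$ is a positive multiple of $\phi(\mathbb W)1$, where $\phi(t)$ is respectively $t$, $(1-\alpha t)^{-1}$ or $1_{\{\lambda\}}(t)$. For two such functions,
$$\operatorname{Cov}\big(\phi(\mathbb W)1,\tilde\phi(\mathbb W)1\big)=\frac12\iint(\phi(s)-\phi(t))(\tilde\phi(s)-\tilde\phi(t))\,d\nu(s)\,d\nu(t).$$
Both functions are nondecreasing on $[-\lambda,\lambda]$ and have a strict maximum at $\lambda$. Also $0<\nu(\{\lambda\})<1$, because $e>0$ and $d$ is not constant. The integral is therefore positive.

*For degree and PageRank:* Since $d=(p-1)/h+1/h$,
$$\operatorname{Cov}(d,p)=\int\frac{(p-1)^2}{h}+\langle 1/h,p-1\rangle .$$
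The first term is positive by Lemma 1, and the second is nonnegative by (4).

*For eigenvector or Katz centrality and PageRank:* Let $c$ be $e$ or $k$. Then $\mathbb Wc=\mu c-b$, with $(\mu,b)=(\lambda,0)$ or $(1/\alpha,1/\alpha)$ respectively. We have $\mathbb Lc=(d-\mu)c+b$ and $\gamma\mathbb Lh=1-dh$. The degree cancels in the combination
$$S:=h\,\mathbb Lc+\gamma c\,\mathbb Lh=ch\Big(\frac bc+\frac1h-\mu\Big). \tag{5}$$
Since $\mathbb L$ is self-adjoint, $\int S=(1+\gamma)\langle c,\mathbb Lh\rangle$. Hence (3) gives
$$\operatorname{Cov}(c,p)=-\beta\int S. \tag{6}$$

For $u,v>0$, let $F=F(u,v)$ be the unique positive solution of
$$\frac{b}{uF^{\beta}}+\frac1{vF^{1-\beta}}=\mu. \tag{7}$$
By the implicit function theorem, $F$ is smooth with $F_u\le0$ and $F_v<0$. Equation (7) also gives $F(t^\beta u,t^{1-\beta}v)=F(u,v)/t$. Differentiating at $t=1$ and dividing by $1-\beta$, we obtain
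$$\gamma uF_u+vF_v+(1+\gamma)F=0. \tag{8}$$

Consider the field $\mathbf V(u,v)=(vF,\ \gamma uF)$. The sum $\partial_vV_1+\partial_uV_2$ is the left side of (8), so it vanishes. Therefore
$$\boldsymbol\xi^T\mathbf J\boldsymbol\xi=vF_u\,\xi_1^2+\gamma uF_v\,\xi_2^2 .$$
The strict form of Lemma 2 applies with $\mathbf f=(c,h)$ and yields $\int F(c,h)S<0$.

The left side of (7) is strictly decreasing in $F$. Comparing with (5), we see that $F(c,h)-1$ has the same sign as $S$. Thus $\int S\le\int F(c,h)S<0$, and (6) completes this case.

*For two PageRank centralities:* Let primes denote the quantities associated with $\beta'$, and put $t=\gamma/(\gamma+\gamma')$. The function $G(u,v)=u^tv^{1-t}$ is concave. Hence Lemma 2 applies to
$$\mathbf V=(\gamma+\gamma')\nabla G=(\gamma G/u,\ \gamma'G/v),\qquad \mathbf f=(h,h').$$
Let $z=p^t(p')^{1-t}$, so that $G(h,h')/h=z/p$ and $G(h,h')/h'=z/p'$. By (3), the conclusion of the lemma is $\int z\,(1/p+1/p'-2)\le0$. Consequently,
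$$\operatorname{Cov}(p,p')\ge\int\Big[pp'-1+z\Big(\frac1p+\frac1{p'}-2\Big)\Big].$$
For fixed $p,p'$ the bracket is affine in $z$. It equals $p(p'-1)^2/p'$ at $z=p$, and $p'(p-1)^2/p$ at $z=p'$. The actual value of $z$ is a convex combination of $p$ and $p'$ with both weights positive. The bracket is thus nonnegative, and it is positive wherever $p\ne1$. Lemma 1 finishes the proof. ∎

**Remark 1.** Theorem 1 gives $\int cp>\int c$ for every centrality $c$. That is, a random surfer visits nodes of above-average centrality at every damping factor. On a finite graph, $p\to d/\int d$ as $\beta\to1$, which gives the friendship paradox in the form of [7], [8]. As $\beta\to0$ we have $(p-1)/\beta\to\mathbb W(1/d)-1$. This gives $\int(\mathbb Wc)/d\ge\int c$, which is the form of [9].

### 3.2 The most and least central nodes

We call the ordered pairs
$$(e,k),\qquad(e,d),\qquad(k,d),\qquad(d,p)$$
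*linked*. For a linked pair, the second centrality respects the extremes of the first. This is a maximum principle. For $(e,d)$ on a finite graph it is the classical argument that places $\lambda$ between the smallest and largest degrees.

**Proposition 1 (Extremes).** *Let Assumption 1 hold and let $c\in\{e,k,d\}$. There are sets of positive measure*
$$\mathcal X_\epsilon\subseteq\{c>\sup c-\epsilon\},\qquad\mathcal Y_\epsilon\subseteq\{c<\inf c+\epsilon\},\qquad\epsilon>0,$$
*with the following property. If $(c,c')$ is linked and $\epsilon$ is small enough, then $c'(x)>c'(y)$ for almost all $(x,y)\in\mathcal X_\epsilon\times\mathcal Y_\epsilon$.*

*Proof.* For each linked pair, the table gives an operator $\mathbb T$ and an increasing affine function $A$ such that $\mathbb T1=c'$ and $\mathbb Tc=A(c)$.

| $(c,c')$ | $\mathbb T$ | $A(t)$ |
|---|---|---|
| $(e,k)$ | $\sum_{j\ge0}\alpha^j\mathbb W^j$ | $t/(1-a)$ |
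| $(e,d)$ | $\mathbb W$ | $\lambda t$ |
| $(k,d)$ | $\mathbb W$ | $(t-1)/\alpha$ |
| $(d,p)$ | $(1-\beta)\sum_{j\ge0}\beta^j(\mathbb W\mathbb D^{-1})^j$ | $t$ |

In every row $A(t)/t$ is nondecreasing for $t>0$. There is also $\kappa>0$ such that $\mathbb Tf\ge\kappa\mathbb Wf$ for all $f\ge0$. In the last row this uses $d\le1$.

Write $\overline c=\sup c$ and $\underline c=\inf c$. By Lemma 1 and Theorem 1, $0<\underline c<\overline c$. We claim that for some $\delta>0$ all the sets
$$\mathcal X_\epsilon=\{c>\overline c-\epsilon,\ \mathbb W(\overline c-c)\ge\delta\},\qquad\mathcal Y_\epsilon=\{c<\underline c+\epsilon,\ \mathbb W(c-\underline c)\ge\delta\}$$
have positive measure. If $c<\overline c$ almost everywhere, the claim for $\mathcal X_\epsilon$ follows from part 1 of Lemma 1. Otherwise, connectedness makes $\mathbb W(\overline c-c)$ positive on a subset of $\{c=\overline c\}$ of positive measure. The argument for $\mathcal Y_\epsilon$ is the same.

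For every real $t$ we have $tc'=A(c)+\mathbb T(t-c)$. For small $\epsilon$ this gives
$$\overline c\,c'\ge A(\overline c-\epsilon)+\kappa\delta>A(\overline c)\ \text{ on }\mathcal X_\epsilon,\qquad \underline c\,c'\le A(\underline c+\epsilon)-\kappa\delta<A(\underline c)\ \text{ on }\mathcal Y_\epsilon.$$
Since $A(\overline c)/\overline c\ge A(\underline c)/\underline c$, the result follows. ∎

## 4 Realizable rankings

### 4.1 Constructing block models

A *block model* partitions $[0,1]$ into intervals of lengths $q_1,\dots,q_m>0$ and takes the value $P_{ij}=P_{ji}$ on the product of the $i$th and $j$th intervals. Its centralities are constant on blocks. By [1, Proposition 1], their values are determined by the effective connectivity matrix $\mathbf E=\mathbf P\operatorname{diag}(\mathbf q)$ through
$$\mathbf d=\mathbf E\mathbf 1,\quad\mathbf E\mathbf e=\lambda\mathbf e,\quad\mathbf k=\Big(\mathbf I-\frac a\lambda\mathbf E\Big)^{-1}\mathbf 1,\quad\mathbf p=(1-\beta)\big(\mathbf I-\beta\mathbf E\operatorname{diag}(\mathbf d)^{-1}\big)^{-1}\mathbf 1. \tag{9}$$

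Call a nonnegative matrix *admissible* if its row sums are positive and its spectral radius $\lambda$ is an algebraically simple eigenvalue. Formulas (9) make sense for every admissible matrix, and (3) still holds with $\mathbf L=\operatorname{diag}(\mathbf d)-\mathbf E$. With $\mathbf e\ge0$ normalized, all four vectors depend continuously on the admissible matrix. Multiplying $\mathbf E$ by a positive constant changes no ranking.

Triangular matrices are convenient to compute with, and they are limits of symmetric models with very unequal block sizes.

**Lemma 3 (Symmetrization).** *Let $\mathbf E$ be admissible and lower triangular, except that $E_{12}=E_{21}>0$ is allowed. Then $\mathbf E$ is the limit, as $\zeta\to0$, of positive matrices $\mathbf E^\zeta$, each a multiple of the effective connectivity matrix of a block model. If $\mathbf E$ is triangular, one can take $q_i$ proportional to $\zeta^i$.*

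The proof is in Appendix A. By continuity, all strict inequalities between the entries of each vector in (9) carry over from $\mathbf E$ to a block model.

To each centrality we associate a *source* $g$ and a *score* $s=\mathbb Wg$, or $\mathbf s=\mathbf E\mathbf g$ for matrices.

| Centrality | $d$ | $e$ | $k$ | $p$ |
|---|---|---|---|---|
| Source $g$ | $1$ | $e$ | $k$ | $h$ |
| Score $s$ | $d$ | $\lambda e$ | $(k-1)/\alpha$ | $1+(p-1)/\beta$ |

The score is an increasing affine function of the centrality, so it induces the same ranking.

Suppose we *append* a block to an admissible matrix, by adding a zero column and a last row $(\mathbf w^T,0)$ with $\mathbf w\ge0$ and $\mathbf w\ne\mathbf 0$. The new matrix is admissible. The eigenvalue $\lambda$ and the values on the old blocks are unchanged, up to the normalization of $\mathbf e$. The new block has score $\mathbf w^T\mathbf g$.

Now take two centralities with sources $g,g'$, where $g'>0$, and two old blocks $i,j$. By choosing $w_i$ and $w_j$, we can give an appended block any pair of scores in the open cone
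$$\mathcal C_{ij}=\Big\{(u,v):\ v>0,\ \ \frac{g_i}{g_i'}<\frac uv<\frac{g_j}{g_j'}\Big\}. \tag{10}$$

### 4.2 Two centralities

**Theorem 2 (Pairs of rankings).** *Fix $a,\beta\in(0,1)$ and two strict total orders $\prec,\prec'$ on $m\ge2$ blocks. Call them realizable for $(c,c')$ if, on some $m$-block model satisfying Assumption 1, $c$ ranks the blocks by $\prec$ and $c'$ ranks them by $\prec'$.*

1) *If $(c,c')$ is linked, the orders are realizable if and only if the $\prec$-smallest block lies below the $\prec$-largest block in $\prec'$.*

2) *If $(c,c')=(e,p)$, or if $(c,c')=(k,p)$ and $a>(1+\beta)/2$, the orders are realizable if and only if $\prec'$ is not the reverse of $\prec$.*

Thus, given one ranking, exactly $m!/2$ rankings can accompany it in the first case, and $m!-1$ in the second.

*Proof.* Necessity follows from Proposition 1 in part 1, and from Theorem 1 and (1) in part 2. For sufficiency, we build a small core, append the remaining blocks, and apply Lemma 3.

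Except for the pair $(k,d)$, the core is
$$\mathbf E=\begin{pmatrix}\theta-\epsilon&\epsilon\\ \epsilon&1-\epsilon\end{pmatrix},$$
with $\theta\in(0,1)$ fixed and $\epsilon>0$ small. Here $\mathbf d=(\theta,1)$. As $\epsilon\to0$,
$$\lambda\to1,\qquad\mathbf e\to(0,1),\qquad\mathbf k\to\Big(\frac1{1-a\theta},\frac1{1-a}\Big),\qquad\mathbf h\to\Big(\frac1\theta,1\Big).$$
Put $\Delta=h_1-h_2$, which tends to $(1-\theta)/\theta$. Equation (3) gives
$$\mathbf p=(1-\gamma\epsilon\Delta,\ 1+\gamma\epsilon\Delta). \tag{11}$$
For small $\epsilon$, every centrality therefore ranks block 2 above block 1.

*For $(e,k)$, $(e,d)$ and $(d,p)$:* Let blocks 1 and 2 be the $\prec$-smallest and $\prec$-largest blocks. It suffices to find $u\in(s_1,s_2)$ with
$$\{u\}\times[s_1',s_2']\subset\mathcal C_{12}. \tag{12}$$
Indeed, $\mathcal C_{12}$ then contains an open rectangle $I\times J$ with $I\subset(s_1,s_2)$ and $J\supset[s_1',s_2']$. The remaining blocks can be appended with scores in this rectangle so as to produce both orders.

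If $c=e$, then $s_1$ and $g_1/g_1'$ tend to zero, while $s_2,s_1',s_2'$ and $g_2/g_2'$ have positive limits. Any sufficiently small fixed $u>0$ therefore works once $\epsilon$ is small. For $(d,p)$, we have $\mathbf s=(\theta,1)$ and $\mathbf s'\to(1,1)$, and the two bounds in (10) tend to $\theta$ and $1$. Hence $u=(1+\theta)/2$ works.

*For $(e,p)$ and $(k,p)$:* Since the orders are not reverses of each other, we may label the blocks so that $1\prec2$ and $1\prec'2$. As before, it suffices to show
$$[s_1,s_2]\times[s_1',s_2']\subset\mathcal C_{12}.$$
A slightly larger open rectangle then allows the remaining blocks to take any positions in both orders. By (10), the inclusion holds if
$$s_1'-\frac{s_2h_2}{g_2}>0\qquad\text{and}\qquad\frac{s_1h_1}{g_1}-s_2'>0. \tag{13}$$

Let $r=g_1/g_2\in(0,1)$. From $\mathbf s=\mathbf E\mathbf g$,
$$\frac{s_2}{g_2}=1-\epsilon(1-r),\qquad\frac{s_1}{g_1}=\theta+\frac{\epsilon(1-r)}r\ge\theta\big(1+\epsilon(1-r)\big).$$
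Also $h_1=p_1/\theta$ and $h_2=p_2$, and (11) gives $s_1'=1-(1+\gamma)\epsilon\Delta$ and $s_2'=1+(1+\gamma)\epsilon\Delta$. Both expressions in (13) are therefore at least
$$\epsilon\big[1-r-(1+2\gamma)\Delta\big]-O(\epsilon^2).$$
Setting $a=1$ in the eigenvector case, we have $r\to(1-a)/(1-a\theta)$. The bracket thus tends to
$$\frac{1-\theta}\theta\Big(\frac{a\theta}{1-a\theta}-\frac{1+\beta}{1-\beta}\Big).$$
This limit is positive exactly when $a\theta>(1+\beta)/2$, which holds for $\theta$ close to $1$.

*For $(k,d)$:* We use a triangular core with $\lambda=1$, and rescale the Katz source to $g=(1-a)k$, so that $g=1-a+as$. Let block 1 be the $\prec$-smallest block, with $E_{11}=1$. Then $d_1=g_1=s_1=1$. Let $t$ be the $\prec$-largest block and $z$ the $\prec'$-largest block. By hypothesis $1\prec't$, so $z\ne1$. Put $K=7/a^2$. All unspecified entries are zero.

If $z=t$, set $E_{t1}=K$. Then $d_t=s_t=K$ and $g_t\ge aK>6$. Hence $\mathcal C_{1t}$ contains $(2,3)\times(1/2,2)$. This rectangle accommodates the remaining blocks.

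If $z\ne t$, order the core as $1,z,t$ and set $E_{z1}=E_{tz}=K$ and $E_{zz}=1/2$. Then $d_z=K+1/2>d_t=K>d_1$, and
$$s_z=\frac{2K+1-a}{2-a}\in\Big(K+\frac12,\,2K\Big),\qquad s_t=Kg_z\ge aK^2>2K.$$
So the core is ordered correctly. Moreover $g_t\ge a^2K^2>4K$, so $\mathcal C_{1t}$ contains
$$\Big(K+\frac12,\,2K\Big)\times\Big(\frac12,\,K+\frac12\Big).$$
The first interval contains $s_z$ and lies between $s_1$ and $s_t$. The second contains $d_1$ and $d_t$ and lies below $d_z$. The remaining blocks can again be placed as required. ∎

### 4.3 Three or four centralities

A pair of nodes $(x,y)$ is *unanimous* for a collection of centralities if $c(x)>c(y)$ for each of them. By Theorem 1 and (1), any two centralities have a set of unanimous pairs of positive measure. For three centralities, the answer depends on whether degree is among them.

**Theorem 3 (Unanimous pairs).**

1) *Under Assumption 1, for all $a,\beta\in(0,1)$, each of the triples $\{e,k,d\}$, $\{e,d,p\}$ and $\{k,d,p\}$ has a set of unanimous pairs of positive measure.*

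2) *For every $\beta\in(0,1)$ and every $a$ sufficiently close to $1$, there is a five-block model satisfying Assumption 1 with no unanimous pair for $\{e,k,p\}$. In particular, it has no unanimous pair for all four measures.*

*Proof.* 1) For $\{e,k,d\}$, apply Proposition 1 with $c=e$. Now let $c\in\{e,k\}$, and suppose that the unanimous pairs for $\{c,d,p\}$ form a null set. Let $\mathcal X=\{p>1\}$ and $\mathcal Y=\{p<1\}$. Define
$$\psi(t)=\operatorname{ess\,sup}\{c(x):x\in\mathcal X,\ h(x)\le t\},$$
with value $0$ when this set of nodes is null. The function $\psi$ is bounded and nondecreasing.

If $x\in\mathcal X$, $y\in\mathcal Y$ and $h(x)\le h(y)$, then $p(x)>p(y)$ and $d(x)>d(y)$. So $c(x)\le c(y)$ for almost all such pairs. By Fubini's theorem, $c\ge\psi(h)$ almost everywhere on $\mathcal Y$.

We also have $c\le\psi(h)$ almost everywhere on $\mathcal X$. To see this, fix a rational $r$ and let $\mathcal Z=\{x\in\mathcal X:c(x)>r>\psi(h(x))\}$. For each $x\in\mathcal Z$, the definition of $\psi$ shows that $\{x'\in\mathcal Z:h(x')\le h(x)\}$ is null. But the pairs with $h(x')\le h(x)$ make up at least half of $\mathcal Z\times\mathcal Z$. Hence $\mathcal Z$ is null.

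Together these facts give $(p-1)(c-\psi(h))\le0$ almost everywhere. By (4),
$$\operatorname{Cov}(c,p)\le\langle\psi(h),p-1\rangle\le0,$$
which contradicts Theorem 1.

2) Let $\mathbf E=\mathbf I+\tau\mathbf B$, where $0<\tau<1/21$ and
$$\mathbf B=\begin{pmatrix}0&0&0&0&0\\ 1/40&-801/40&0&0&0\\ 0&10&-20&0&0\\ 0&0&6&-4&0\\ 0&0&0&1&0\end{pmatrix}.$$
The row sums of $\mathbf B$ are $\boldsymbol\delta=(0,-20,-10,2,1)$, and $\mathbf d=\mathbf 1+\tau\boldsymbol\delta$. The spectral radius of $\mathbf E$ is $1$. It is not simple, but the formulas for $\mathbf k$ and $\mathbf p$ in (9) do not require this.

*For PageRank:* By (3), $p_1=1$ and
$$p_i=1+\gamma\tau B_{i,i-1}(h_{i-1}-h_i),\qquad i\ge2. \tag{14}$$
As $\tau\to0$, the vector $\mathbf h$ stays bounded. So (14) gives $p_i=1+O(\tau)$ and $h_i=1+O(\tau)$. A second use of (14) gives $p_i=1+O(\tau^2)$ and $h_i=1-\tau\delta_i+O(\tau^2)$. A third use gives
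$$\mathbf p=\mathbf 1+\gamma\tau^2\big(0,\,-\tfrac12,\,100,\,72,\,-1\big)+O(\tau^3).$$
Fix $\tau$ so small that
$$p_3>p_4>p_1>p_2>p_5. \tag{15}$$

*For Katz centrality:* We have $k_1=1/(1-a)$ and
$$(1-a-a\tau B_{ii})\,k_i=1+a\tau B_{i,i-1}k_{i-1},\qquad i\ge2.$$
As $a\to1$, it follows that $k_i/k_{i-1}\to B_{i,i-1}/|B_{ii}|$ for $i=2,3,4$. These limits are $1/801$, $1/2$ and $3/2$. Hence, for every $a$ close enough to $1$,
$$k_1>k_2>k_4>k_3. \tag{16}$$

*For eigenvector centrality:* Fix such an $a$. Increase $E_{55}$ slightly, so that (15) and (16) persist. The matrix is now admissible with $\lambda=E_{55}$. Its left eigenvector $\boldsymbol\ell$ for $\lambda$ satisfies
$$\ell_i=\frac{E_{i+1,i}}{\lambda-E_{ii}}\,\ell_{i+1},\qquad i\le4,$$
so it can be taken strictly positive.

Apply Lemma 3. Since $q_iE^\zeta_{ij}=q_jE^\zeta_{ji}$, the vector $(q_ie_i)_i$ is a left Perron vector of $\mathbf E^\zeta$. After normalization it converges to $\boldsymbol\ell$. As $q_{i+1}/q_i=\zeta$, we get $e_{i+1}/e_i\to\infty$. For small $\zeta$, the block model therefore satisfies (15), (16) and
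$$e_5>e_4>e_3>e_2>e_1.$$

Nodes in the same block are tied. For blocks $j>i$, eigenvector centrality prefers $j$. PageRank prefers $i$ if $j=5$ or $(j,i)=(4,3)$. Katz centrality prefers $i$ in the other five cases. Hence no pair is unanimous. ∎

**Remark 2 (Finite graphs).** The examples in Theorems 2 and 3 also occur exactly in simple graphs. Perturb $\mathbf q$ and $\mathbf P$ to be rational, and scale $\mathbf E$ to have positive integer entries. Take classes of $Nq_i$ vertices, where $N$ is large and all these sizes are even integers. Place an $E_{ii}$-regular graph on class $i$, and a bipartite graph with degrees $E_{ij}$ and $E_{ji}$ between classes $i$ and $j$. Any connected component meets every class, and its centralities are given by (9).

## 5 Centralities outside a small set

The constraints found so far involve all the nodes. An arbitrarily small set of nodes is enough to satisfy them.

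**Theorem 4 (Simultaneous prescription).** *Let $c_1,\dots,c_n$ be distinct centralities, with $n\ge2$ and any prescribed values of the parameters $a$ and $\beta$. Let $\epsilon\in(0,1)$, and let $f_1,\dots,f_n$ be bounded measurable functions on $\Omega=[\epsilon,1]$. There are a graphon, bounded away from zero and satisfying Assumption 1, and constants $A_i\in\mathbb R$ and $B_i>0$ such that*
$$c_i=A_i+B_if_i\quad\text{on }\Omega,\qquad i=1,\dots,n.$$

*Proof.* We construct a bounded positive kernel. Dividing it by its supremum then gives a graphon, and multiplies each centrality by a positive constant.

*A core with independent sources.* Choose $0=\sigma_1<\sigma_2<\dots<\sigma_n<1$. Let $E_{j1}=1$ for all $j$ and $E_{jj}=\sigma_j$ for $j\ge2$, with all other entries zero. This matrix is admissible with $\lambda=1$ and $h_1=1$. For $j\ge2$, formulas (9) give
$$e_j=e_1+\sigma_je_j,\qquad k_j=k_1+a\sigma_jk_j,\qquad(1+\sigma_j)h_j=1+\beta\sigma_jh_j.$$
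The source of $c_i$ on block $j$ is therefore proportional to $1/(1-\omega_i\sigma_j)$. Here $\omega_i$ equals $1$, $a$, $0$ or $\beta-1$ for eigenvector centrality, Katz centrality, degree or PageRank, respectively.

The numbers $\omega_i$ are distinct. A nontrivial linear combination of the functions $1/(1-\omega_i\sigma)$ is thus a nonzero rational function with numerator of degree at most $n-1$. It cannot vanish at all the $\sigma_j$, so the $n\times n$ matrix of sources is invertible.

By Lemma 3, the same holds for a positive block model. Compress this model onto $[0,\epsilon)$, with blocks $\mathcal B_1,\dots,\mathcal B_n$, and scale its kernel to have largest eigenvalue $1$. Each source changes only by a positive factor. Let $\mathbf G_0$ be the resulting invertible matrix, whose $(i,j)$ entry is the source of $c_i$ on $\mathcal B_j$.

*Attaching the other nodes.* Let $\mathcal N$ be a closed ball of invertible matrices centered at $\mathbf G_0$, and write $\mathbf f=(f_1,\dots,f_n)^T$. Choose $\delta>0$ so small that all entries of
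$$\mathbf w(x)=\mathbf 1+\delta\,\mathbf G^{-1}\mathbf f(x)$$
are at least $1/2$ for all $\mathbf G\in\mathcal N$ and $x\in\Omega$. For $\tau\ge0$, extend the core to a symmetric kernel by
$$W_{\tau,\mathbf G}(x,y)=\begin{cases}1/2,&x,y\in\Omega,\\ \tau\,w_j(x)/|\mathcal B_j|,&x\in\Omega,\ y\in\mathcal B_j.\end{cases}$$
The nodes of $\mathcal B_j$ have identical rows, so every source is constant on $\mathcal B_j$. Let $\Phi_\tau(\mathbf G)$ be the matrix of these values.

At $\tau=0$ the kernel splits into two parts, and the part on $\Omega$ has norm less than $1/2$. The largest eigenvalue is thus $1$, it is simple, and $\Phi_0(\mathbf G)=\mathbf G_0$.

The operators $\mathbb W$ and $\mathbb D$ depend continuously on $(\tau,\mathbf G)$ in norm. So do the simple eigenvalue $\lambda$ and the functions $e$ and $k$ in $L^2$. The same holds for $h=(1-\beta)(\mathbb D-\beta\mathbb W)^{-1}1$, since $\mathbb D-\beta\mathbb W=(1-\beta)\mathbb D+\beta\mathbb L$ is uniformly positive definite. Hence $\Phi_\tau(\mathbf G)$ is jointly continuous, and $\Phi_\tau$ maps $\mathcal N$ into itself for small $\tau>0$. By Brouwer's theorem it has a fixed point $\mathbf G$.

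For this kernel, let $g_i$ be the source of $c_i$. The score of $c_i$ at $x\in\Omega$ is
$$\frac12\int_\Omega g_i+\tau[\mathbf G\mathbf w(x)]_i=\frac12\int_\Omega g_i+\tau[\mathbf G\mathbf 1]_i+\tau\delta f_i(x).$$
This is an increasing affine function of $f_i(x)$, as required. Finally, the degree is not constant, since otherwise all sources would be constant and $\mathbf G$ would be singular. ∎

**Corollary 1.** *For any two distinct centralities $c,c'$, Kendall's coefficient*
$$\iint\operatorname{sign}\big[(c(x)-c(y))(c'(x)-c'(y))\big]\,dx\,dy$$
*has infimum $-1$ over the graphons satisfying Assumption 1. The infimum is not attained.*

*Proof.* Theorem 4 with $f_1(x)=x$ and $f_2(x)=-x$ gives a coefficient of at most $1-2(1-\epsilon)^2$. By Theorem 1 and (1), the integrand always equals $1$ on a set of positive measure. ∎

The corollary applies even to two PageRank centralities with arbitrarily close damping factors.

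## 6 Discussion and Future Work

These results bear on how comparisons between centralities should be read. On a connected non-regular undirected network, a positive Pearson correlation between any two of the four measures is automatic, so only its size is informative. A positive rank correlation is not automatic, and does carry information about the network.

Several questions remain open.

First, for Katz centrality against PageRank with $a\le(1+\beta)/2$, we have shown that reversal is impossible, but we have not characterized the realizable pairs. We also do not know for exactly which $(a,\beta)$ the second part of Theorem 3 holds.

Second, Proposition 1 and Theorem 3 give necessary conditions for three or four rankings to occur together. We do not have a complete list of such conditions.

Third, our constructions use blocks of very different sizes, and in Theorem 4 the prescribed variations have small amplitude. It would be useful to bound the disagreement in terms of the smallest block size or the spread of the centralities.

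## Appendix A: Omitted proofs

### Proof of Lemma 1

1) Choose $t>0$ with $|\{f<t\}|\le\eta/2$. Since $W\le1$, we have $\mathbb Wf\ge t(d-\eta/2)\ge t\eta/2$.

2) We have $\eta\le d\le1$, and $|\mathbb Wf|\le\|f\|$ pointwise. Hence $e=\mathbb We/\lambda$ and $k=1+\alpha\mathbb Wk$ are bounded. The Neumann series gives $k\ge1$, and part 1 gives $\inf e>0$. The function $h$ is the fixed point of
$$f\mapsto\frac{1-\beta}{d}+\beta\,\frac{\mathbb Wf}{d}.$$
This map is a contraction of $L^\infty$ that preserves the set $\{f:1\le f\le1/\eta\}$. So $1\le h\le1/\eta$, and the claim for $p=dh$ follows.

3) Suppose that $h(x)=h(y)$ for almost all pairs with $W(x,y)>0$. By connectedness, each set $\{h>t\}$ has measure $0$ or $1$, so $h$ is constant. Then (3) gives $p=1$, and $d=1/h$ is constant, contrary to Assumption 1. Hence $\langle h,\mathbb Lh\rangle>0$ by (2), and (3) shows that $p$ is not identically $1$. ∎

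### Proof of Lemma 3

Take $\mathbf q$ proportional to $(\zeta,\zeta^2,\dots,\zeta^m)$ in the triangular case, and to $(\zeta^2,\zeta^2,\zeta^3,\dots,\zeta^m)$ if $E_{12}=E_{21}>0$. Define
$$E^\zeta_{ij}=E_{ij}+\zeta\quad(j\le i),\qquad E^\zeta_{ji}=\frac{q_i}{q_j}E^\zeta_{ij}\quad(j<i).$$
Then $\mathbf E^\zeta\to\mathbf E$, and the matrix with entries $E^\zeta_{ij}/q_j$ is positive and symmetric. Dividing it by its largest entry gives the matrix $\mathbf P$ of the required block model. ∎
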